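# The Ultimate Bound of a Linear System under Asymmetric Two-Neuron Spiking Control Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-input single-output linear plant in feedback with two leaky integrate-and-fire neurons that emit spikes of fixed amplitude. Existing results give upper estimates of the ultimate bound of this hybrid system. We prove that the bound itself cannot be computed. Fix two neurons with positive rational parameters that satisfy an explicit asymmetry condition, which allows arbitrarily small mismatches. For rational minimal plants of unrestricted order, it is undecidable whether the output of every solution has limit superior below a given level. This holds even for plants that are arbitrarily close to a first-order plant and have only bounded closed-loop solutions. For all positive rational neuron parameters, identical neurons included, we also construct one fixed plant for which it is undecidable whether the second neuron ever fires from a given rational initial state. The proofs store the configuration of a counter machine in the time between spikes.

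## I. Introduction

Controllers that act through identical pulses have a long history, from pulse-frequency modulation [2] and the neuron servo [3] to neuromorphic control [4]. Only the timing of the pulses is available for feedback. For an unstable plant one therefore aims at practical stability, and accuracy is measured by the ultimate bound.

Petri, Scheres, Steur and Heemels [1] modeled a linear time-invariant (LTI) plant with two leaky integrate-and-fire neurons as a hybrid system. They proved practical stability for first-order plants, and named higher-order plants and unequal neurons among the next steps. Sufficient conditions for plants of any order have since been obtained by emulation [5], and by a change of variables that cancels the jumps [6]. Spikes of variable amplitude are treated in [7].

The ultimate bounds in [1], [5], [6] are upper estimates. In the example of [1], the guaranteed value is $1$ and the simulated value is $0.375$. One would like a necessary and sufficient test for a prescribed accuracy, or at least computable estimates that converge to the true value.

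Our first contribution shows that neither exists. For each controller that satisfies an asymmetry condition, we give two levels $r_2<r_1$ such that no algorithm separates the plants with ultimate bound at most $r_2+\varepsilon$ from those with ultimate bound above $r_1$. The ratio $r_1/r_2$ depends on the controller and can be arbitrarily large. The problem is $\Pi^0_2$-hard, so neither answer has a complete system of checkable certificates.

Our second contribution covers every pair of leaky neurons with positive rational parameters, including the identical neurons of [1]. With one fixed plant, the closed loop simulates a universal machine.

Stability is known to be undecidable for piecewise affine systems [8], saturated systems [9], linear model predictive control [10] and switched linear systems [11]. Networks of spiking neurons can simulate Turing machines [12]. These constructions are free to choose the regions, saturations, constraints, modes or neurons. Here the nonlinear part consists of two neurons fixed in advance, and only one scalar transfer function can be chosen. To our knowledge, no undecidability result was known for this loop.

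We use several earlier ideas. The encoding of counters by prime exponents and residue-dependent multiplication goes back to Minsky [19] and Conway [13]. Reductions from mortality appear in [8], [14]. Trigonometric selection of residue classes is used in [15], and contraction of errors around integers in [16]. The relation between successive passage times near a homoclinic orbit comes from Shilnikov's theory [17]. Our boundedness argument uses the jump-free variable of [6].

The main difficulty is that an ultimate bound concerns all solutions, including those that encode no computation. We overcome it by letting the plant's memory of earlier spikes check each step.

Section II collects background material and Section III describes the closed loop. The results are stated in Section IV and illustrated in Section V. Section VI concludes, and the Appendix contains the proofs of the main results.

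## II. Preliminaries

We write $[s]_+:=\max(0,s)$. Hybrid systems and their solutions are understood as in [18], and all solutions are maximal. We omit the jump counter: at a spiking time $t$, $x(t^-)$ and $x(t)$ are the values before and after the spike.

A *counter machine* has finitely many states and counters $c_1,\dots,c_d\in\mathbb Z_{\ge0}$. Each state is halting or carries one of two instructions:

- *Increment:* add one to $c_i$ and go to $s'$.
- *Test:* if $c_i>0$, subtract one from $c_i$ and go to $s'$; otherwise go to $s''$.

We assume that at least one state is not halting. A *configuration* is a state together with counter values. There is a fixed machine for which halting from a given configuration is undecidable [19]. A machine is *mortal* if it halts from every configuration.

Deciding whether a machine halts on every input is the standard $\Pi^0_2$-complete problem. Neither a $\Pi^0_2$-hard set nor its complement is recursively enumerable. The next fact is known [8], [14], and we recall the argument.

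**Lemma 1.** *From a machine $\mathcal M_0$ one can compute a machine that is mortal if and only if $\mathcal M_0$ halts on every input. Hence mortality is $\Pi^0_2$-hard.*

*Proof.* Add counters for a stored input, a budget, a timer and scratch work. Decrement the timer before each instruction of $\mathcal M_0$. When the timer is zero, clear the original counters and the scratch counter, increase the budget, copy it to the timer, and restart $\mathcal M_0$ on a copy of the stored input. Clearing and copying loops always terminate. From any configuration, the new machine thus halts or eventually runs $\mathcal M_0$ on one fixed input for longer and longer times. Every input can occur. ∎

## III. Neuromorphic controller and hybrid model

Consider the plant $\dot x=Ax+Bu$, $y=Cx$, with scalar $u$ and $y$. Neuron $\ell\in\{1,2\}$ has spike amplitude $\alpha_\ell$, leak $\mu_\ell$, threshold $\Delta_\ell$ and potential $\xi_\ell\in[0,\Delta_\ell]$. Throughout, these six parameters are positive rational numbers. Following [1], including its Remark 4 on unequal neurons, the closed loop flows according to

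$$
\dot x=Ax,\qquad \dot\xi_1=-\mu_1\xi_1+[y]_+,\qquad \dot\xi_2=-\mu_2\xi_2+[-y]_+ \tag{1}
$$

while $\xi_1\le\Delta_1$ and $\xi_2\le\Delta_2$. Its jumps are

$$
(x,\xi_1,\xi_2)^+=\begin{cases}(x-B\alpha_1,\;0,\;\xi_2)&\text{if }\xi_1=\Delta_1,\\ (x+B\alpha_2,\;\xi_1,\;0)&\text{if }\xi_2=\Delta_2.\end{cases} \tag{2}
$$

If several continuations are possible, all are allowed. We do not use uniqueness of solutions.

The *ultimate bound* is

$$
U(A,B,C):=\sup\ \limsup_{t\to\infty}|y(t)|,
$$

where the supremum is over all solutions of (1)–(2). We also set $r_\ell:=\mu_\ell\Delta_\ell$. This is the level that a constant input must exceed to make neuron $\ell$ fire from rest.

## IV. Main results

The first theorem concerns controllers that satisfy

$$
\frac{\alpha_2}{\alpha_1}<\frac{r_2}{r_1}<1. \tag{3}
$$

This is an open condition, and every pair of identical leaky neurons is a limit of pairs that satisfy it.

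**Theorem 1.** *Let the neuron parameters satisfy (3), and let $\varepsilon\in(0,r_1-r_2)$ be rational. There are rational numbers $a,b>0$ and an algorithm that maps each counter machine $\mathcal M$ to a minimal plant $(A,B,C)$ with rational entries and the following properties.*

1. *The function $C(sI-A)^{-1}B-b/(s-a)$ is stable and has $H_\infty$ norm at most $\varepsilon$.*
2. *Every solution of (1)–(2) is bounded, is defined for all $t\ge0$ and has no accumulation of spiking times.*
3. *If $\mathcal M$ is mortal, every solution satisfies $\limsup_{t\to\infty}|y(t)|\le r_2+\varepsilon$.*
4. *If $\mathcal M$ is not mortal, there is a nonempty open set of states $x(0)$ from which every solution with $\xi_1(0)=\xi_2(0)=0$ satisfies $\limsup_{t\to\infty}|y(t)|>r_1$.*

*Items 3 and 4 also hold with $|x(t)|$ in place of $|y(t)|$.*

**Corollary 1.** *Fix neurons that satisfy (3). Consider rational minimal plants of arbitrary order that have exactly one unstable pole and only bounded closed-loop solutions.*

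1. *For each rational $\bar U\in(r_2,r_1]$, deciding whether $U\le\bar U$ is $\Pi^0_2$-hard.*
2. *For $1\le\kappa<r_1/r_2$, no algorithm returns, for every such plant, a rational number in $[U,\kappa U]$.*

Theorem 1 also limits every sound analysis method whose certificates are finite and can be checked by an algorithm. Examples are matrix inequalities and sum-of-squares Lyapunov functions of arbitrary degree. The plants for which such a method proves $U\le r_1$ form a recursively enumerable set, whereas the mortal machines do not. Under (3), the method therefore fails to prove $U\le r_1$ for some plant with $U\le r_2+\varepsilon$.

The second theorem does not need (3).

**Theorem 2.** *For any positive rational neuron parameters, there is a rational minimal plant with exactly one unstable pole and only bounded closed-loop solutions, for which the following problem is undecidable: given a rational vector $x_0$, does neuron 2 ever fire along a solution starting at $(x_0,0,0)$?*

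The mechanism is as follows. We start from the plant $b/(s-a)$ with $b\alpha_1=(a+\mu_1)\Delta_1$, which is the limiting case $\rho=1$ of the design condition in [1, Theorem 1]. The trajectory that leaves the origin on the positive side is then returned exactly to the origin by one spike.

We add weak stable modes. In normalized units, the spike at time $t_k$ now leaves a small residual $\chi_k$ in the unstable mode, and

$$
\chi_k\approx\sum_{j<k}g(t_k-t_j),\qquad t_{k+1}-t_k\approx-\ln\chi_k ,
$$

where we are free to design the kernel $g$. If the sum is close to $e^{-\nu(t_k-t_{k-1})}$, the next interval is $\nu$ times the current one. Oscillatory modes let $\nu$ depend on the divisors of the integer nearest to $(t_k-t_{k-1})/2\pi$. This suffices to run a counter machine.

The sum over earlier spikes checks the computation. At large times, an incorrect step or a halting state makes the residual negative. By (3), neuron 2 then keeps the unstable mode negative forever, at the smaller amplitude.

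**Remark 1.** The plant order in Theorem 1 depends on $\mathcal M$, and the construction uses exact parameter values. We make no claim about generic plants, or about computing $U$ for a fixed order or for identical neurons.

**Remark 2.** The limit superior in $U$ is taken along each solution. Item 3 of Theorem 1 does not assert a settling time that is uniform in the initial state.

## V. Example

Take $\mu_1=0.5$, $\alpha_1=0.5$ and $\Delta_1=0.1$, as in the first example of [1]. Condition (3) holds for the slightly mismatched neuron $\mu_2=0.5$, $\alpha_2=0.49$, $\Delta_2=0.099$. For this controller it is undecidable whether $U\le0.05$.

With $\alpha_2=0.0025$ and $\Delta_2=0.001$ instead, no algorithm separates $U\le0.0006$ from $U>0.05$. For a concrete instance, apply Lemma 1 to a machine that iterates the $3n+1$ map from a positive integer until it reaches $1$. Theorem 1 yields a rational plant with $U\le0.0006$ if the Collatz conjecture is true, and $U>0.05$ otherwise. The order of this plant is far too large for simulation.

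## VI. Conclusions

For two leaky neurons that satisfy (3), the ultimate bound of the closed loop cannot be computed from an LTI plant of arbitrary order, nor approximated within a factor below $r_1/r_2$. Some conservatism in the analysis of these controllers is therefore unavoidable. We leave open whether the same holds for identical neurons, and whether the bound is computable for plants of low order.

## Appendix

Fix a counter machine $\mathcal M$. Part A encodes it as a map on the integers, and Part B builds the plant. Parts C and D analyze all solutions, Part E constructs solutions that follow a given computation, and Part F concludes.

### A. Arithmetic encoding

For a finite set $\mathcal P$ of odd primes, let $N(n):=\{p\in\mathcal P:p\nmid n\}$. Call $W\subset\mathbb Z$ a *$\mathcal P$-set* if membership of $n$ depends only on $N(n)$ and on $n \bmod 4$.

**Lemma 2.** *From $\mathcal M$ one can compute $\mathcal P$, a finite directed graph $(\mathcal V,\mathcal E)$, rational numbers $\nu_v\in(1,1.01)$ for $v\in\mathcal V$, and pairwise disjoint $\mathcal P$-sets*

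$$
W_v\subset1+4\mathbb Z\ \ (v\in\mathcal V),\qquad W_{vv'}\subset2+4\mathbb Z\ \ (vv'\in\mathcal E),\qquad Z_3\subset3+4\mathbb Z
$$

*with the properties below. Here $Z_1:=\bigcup W_v$, $Z_2:=\bigcup W_{vv'}$ and $f(n):=\nu_vn$ for $n\in W_v$. An orbit is a sequence of positive integers with $n_{k+1}=f(n_k)$, continued as long as $n_k\in Z_1$.*

*(a) The map $f$ is integer-valued, and $\nu_v\ne\nu_{v'}$ for $vv'\in\mathcal E$.*

*(b) If $n\in W_v$ and $f(n)\in W_{v'}$, then $vv'\in\mathcal E$ and $n+f(n)\in W_{vv'}$. If also $f(f(n))\in Z_1$, then $n+f(n)+f(f(n))\in Z_3$.*

*(c) Suppose that an integer sequence satisfies $n_k\in W_{v_k}$, $n_{k-1}+n_k\in Z_2$ and $n_{k-2}+n_{k-1}+n_k\in Z_3$ for all large $k$. Then either $n_{k-1}+n_k\in W_{v_{k-1}v_k}$ for all large $k$ (forward case), or $n_{k-1}+n_k\in W_{v_kv_{k-1}}$ for all large $k$ (backward case). The indicated pairs are edges.*

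*(d) If there is an infinite orbit, $\mathcal M$ is not mortal. From any configuration whose state is not halting, one can compute arbitrarily large $n_0\in Z_1$ whose orbit is infinite if and only if $\mathcal M$ never halts from that configuration.*

*Proof.* Choose distinct primes $q_0,\dots,q_d\equiv1\pmod4$, with $q_0$ the largest. We expand the instructions into a diagram of nodes and arcs, in which each arc $v$ has a factor $\rho_v$. The states of $\mathcal M$ are nodes, and all other nodes below are new. Let $L\ge4$.

- An increment of $c_i$ at $s$ becomes a directed path of $L$ arcs from $s$ to $s'$. Its first arc has factor $q_i$.
- A test of $c_i$ at $s$ becomes an arc with factor $q_0/q_i$ from $s$ to a *test node*, followed by two paths of $L-1$ arcs to $s'$ and $s''$. The first arc of the path to $s''$ is the *zero arc* and has factor $q_i$.

All other factors are $1$. The underlying undirected diagram has no loops, multiple arcs or triangles, and no two test nodes are adjacent.

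Along each path of $L$ arcs from one state to the next, the product of the factors exceeds $1$. For large $L$ we can thus choose real numbers $\bar\nu_v\in(1,1.01)$ with the same products along these paths. Define weights by $b_s=1$ at the states and $b_{\sigma'}=\rho_vb_\sigma/\bar\nu_v$ along each arc $v:\sigma\to\sigma'$. The equality of the products makes this consistent.

By the prime number theorem for the progression $1 \bmod 4$, there are distinct primes $p_\sigma\equiv1\pmod4$, larger than $q_0$, whose ratios are arbitrarily close to those of the weights. We call them *markers*. We can therefore arrange that

$$
\nu_v:=\rho_v\,p_\sigma/p_{\sigma'}\in(1,1.01)\quad\text{for every arc }v:\sigma\to\sigma'.
$$

Suitable $L$ and markers can be found by exhaustive search.

Let $\mathcal P$ consist of the markers and $q_1,\dots,q_d$. Let $\mathcal V$ be the set of arcs and $\mathcal E$ the set of pairs of consecutive arcs. An arc leaving $\sigma$ has label $\Lambda_v:=\{p_\sigma\}$, except that a zero arc has label $\{p_\sigma,q_i\}$. Distinct arcs have distinct labels. With congruences modulo $4$, put

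$$
W_v:=\{n\equiv1:N(n)=\Lambda_v\},\qquad W_{vv'}:=\{n\equiv2:N(n)=\Lambda_v\cup\Lambda_{v'}\}.
$$

Let $Z_3$ consist of the $n\equiv3$ for which the markers in $N(n)$ are exactly those of three consecutive nodes $\sigma\to\sigma'\to\sigma''$.

Two arcs that leave adjacent nodes have disjoint labels. The union of these labels determines both arcs, because at most one of the two nodes is a test node. In particular, the sets $W_{vv'}$ are disjoint.

(a) For $n\in W_v$ with $v:\sigma\to\sigma'$, we have $p_{\sigma'}\mid n$. If $\rho_v=q_0/q_i$, then also $q_i\mid n$. So $f(n)$ is an integer. For $vv'\in\mathcal E$, the prime $p_{\sigma'}$ occurs in the denominator of $\nu_v$ and in the numerator of $\nu_{v'}$.

(b) Every marker other than $p_{\sigma'}$ divides $f(n)$, so $v'$ leaves $\sigma'$. A prime that divides all terms of a sum divides the sum, and a prime that divides all terms but one does not. This gives both memberships.

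(c) We have $N(n_{k-1}+n_k)\subset\Lambda_{v_{k-1}}\cup\Lambda_{v_k}$. Membership in $Z_2$ thus forces $v_{k-1}$ and $v_k$ to leave adjacent nodes. Their labels are then disjoint, so the inclusion is an equality. Hence the sum lies in $W_{v_{k-1}v_k}$ or $W_{v_kv_{k-1}}$.

Similarly, membership in $Z_3$ forces the tails of $v_{k-2},v_{k-1},v_k$ to be the three nodes of a path $\sigma\to\sigma'\to\sigma''$. As there are no triangles, $v_{k-1}$ leaves $\sigma'$. Successive steps therefore have the same direction.

(d) If $N(n)=\{p_s\}$ for a state $s$, let $n$ represent the configuration with state $s$ in which $c_i+1$ is the exponent of $q_i$ in $n$. An orbit that stays in $Z_1$ executes one instruction in the next $L$ steps. In particular, it takes the zero arc exactly when $c_i=0$. An infinite orbit thus gives an infinite computation.

Conversely, take

$$
n_0=q_0^{\,j}\prod_{i=1}^dq_i^{c_i+1}\prod_{\sigma\ne s}p_\sigma
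$$

with any $j\ge0$. Along its orbit, the marker of the current node has exponent $0$ and all other markers have exponent $1$. The orbit leaves $Z_1$ exactly when it reaches a halting state. ∎

### B. Construction of the plant

**Normalization.** For rational $a>0$, let $\Theta:=(a+\mu_1)\Delta_1>r_1$ and $b:=\Theta/\alpha_1$. Set

$$
(A,B,C)=(a\tilde A,\,b\tilde B,\,\tilde C),\qquad x(t)=\Theta\tilde x(at),\qquad \xi_\ell(t)=(\Theta/a)\tilde\xi_\ell(at).
$$

This turns (1)–(2) into the same system for $(\tilde A,\tilde B,\tilde C)$, with amplitudes $\alpha_\ell/\alpha_1$, leaks $\mu_\ell/a$ and thresholds $a\Delta_\ell/\Theta$. Until Part F we use these normalized quantities and drop the tildes. The numbers $r_1,r_2,\Theta$ keep their original values. Define

$$
m_\ell:=1+\mu_\ell,\qquad \theta_\ell:=m_\ell\Delta_\ell,\qquad K_\ell:=\alpha_\ell/\Delta_\ell .
$$

Then $\alpha_1=\theta_1=1$. As $a\to0$, we have $\mu_\ell,K_\ell\to\infty$, $\Theta\to r_1$ and $\theta_2\to r_2/r_1$. Fix $a$, independently of $\mathcal M$, so that $\mu_\ell\ge10$, $K_\ell\ge2$ and $\mu_1\in\frac12+\mathbb Z$. Under (3), take $a$ small enough that also

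$$
\alpha_2<\theta_2,\qquad \Theta\,\theta_2K_2/(K_2-1)<r_2+\varepsilon. \tag{4}
$$

**The kernel.** At $t=2\pi n$, the functions

$$
\frac1p\sum_{j=0}^{p-1}\cos\frac{jt}{p},\qquad \frac14\sum_{j=0}^{3}\cos\Big(\frac{jt}{4}-\frac{\pi jr}{2}\Big)
$$

are the indicators of $p\mid n$ and of $n\equiv r\pmod4$. By sums, differences and products, each $\mathcal P$-set $W$ has a trigonometric polynomial $I_W$ with rational coefficients and frequencies such that $I_W(2\pi n)=\mathbf 1_W(n)$. It has period $2\pi Q$, where $Q:=4\prod_{p\in\mathcal P}p$. Define the nonnegative functions

$$
P_W(t):=\big((1-I_W(t))^2+\sin^2(t/2)\big)^7,
$$

$$
\Phi_{W,\nu}(t):=e^{-\nu t}\Big(1+\frac\nu2\sin t\Big)^2\big(1-(1-I_W(t))^2\big)^{14}.
$$

The zero set of $P_W$ is $2\pi W$, and $P_W(2\pi n)=1$ for $n\notin W$. For $t=2\pi n+\delta$ with $|\delta|\le1$, we have, uniformly in $n$,

$$
\begin{aligned}
n\in W:&\quad \Phi_{W,\nu}(t)=e^{-2\pi\nu n}(1+O(\delta^2)),\qquad P_W(t)=O(\delta^{14}),\\
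n\notin W:&\quad \Phi_{W,\nu}(t)=O(e^{-\nu t}\delta^{14}).
\end{aligned} \tag{5}
$$

Let $Z:=Z_1\cup Z_2\cup Z_3$ and $\beta_{vv'}:=\nu_v\nu_{v'}/(1+\nu_v)\in(0.5,0.51)$. Put

$$
G:=2\sum_{v\in\mathcal V}\Phi_{W_v,\nu_v},\qquad H:=\sum_{vv'\in\mathcal E}\Phi_{W_{vv'},\beta_{vv'}},
$$

$$
g_0(t):=G(t)-H(t)-e^{-t}P_{Z_1}(t)-e^{-0.3t}P_Z(t). \tag{6}
$$

The term $G$ performs the multiplication, and the three negative terms perform the checks. With $\lambda:=\min_v\nu_v>1$, we can compute $\Gamma$ such that $G(t)\le\Gamma e^{-\lambda t}$ for $t\ge0$. For an integer $M\ge2$, the kernel is

$$
g:=\omega g_0,\qquad \omega(t):=(1-e^{-t})^M .
$$

**Realization.** The kernel is a finite sum of damped sinusoids with rational coefficients, frequencies and decay rates. It thus has a minimal rational realization $g(t)=C_ge^{A_st}B_s$, built from scalar blocks and damped rotation blocks, with $|e^{A_st}|\le e^{-0.3t}$. The plant has state $x=(x_u,z)$ and is

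$$
\dot x_u=x_u+u,\qquad \dot z=A_sz+B_su,\qquad y=x_u+w,\qquad w:=C_sz, \tag{7}
$$

where $C_s:=C_g(\mu_1I+A_s)/m_1$. Modulo $1$, each decay rate equals $0$, $0.3$, some $\nu_v$ or some $\beta_{vv'}$, so it differs from $\frac12$. Hence $\mu_1I+A_s$ is invertible, and (7) is minimal.

The impulse response from $u$ to $w$ is $h=(\dot g+\mu_1g)/m_1$, and $g(0)=h(0)=0$. Let

$$
\eta:=\sup_{t\ge0}|h(t)|+\int_0^\infty\big(|h|+|\dot h|\big)\,dt .
$$

The functions $\omega,\dot\omega,\ddot\omega$ are bounded by $2$ in absolute value. On $[0,\frac12\ln M]$ they are bounded by $M^2e^{-(M-2)/\sqrt M}$. Since $g_0,\dot g_0,\ddot g_0$ are $O(e^{-0.3t})$, we get $\eta=O(M^{-0.15})$ with a computable constant.

Below, we require finitely many times that $\eta$ be small. Each threshold is computable and independent of $M$. A suitable $M$ is therefore computable, and we fix it.

### C. Behavior of all solutions

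**Lemma 3.** *There is a computable $R\ge2$, depending only on the normalized neuron parameters, such that the following holds when $\eta R\le1$. Every solution is bounded, is defined for all $t\ge0$ and has no accumulation of spiking times. Moreover, $\limsup|x_u|\le R$ and $\limsup|w|\le\eta R$.*

*Proof.* The variable $\zeta:=z-B_sx_u$ does not jump and satisfies $\dot\zeta=A_s\zeta+(A_s-I)B_sx_u$. Since $C_sB_s=h(0)=0$,

$$
w(t)=C_se^{A_st}\zeta(0)+\int_0^t(\dot h-h)(t-s)\,x_u(s)\,ds. \tag{8}
$$

As in [6], $x_c:=x_u-K_1\xi_1+K_2\xi_2$ does not jump either, and $|x_c-x_u|\le\max(\alpha_1,\alpha_2)$. By (1),

$$
\dot x_c=x_c-K_1[x_c]_++K_2[-x_c]_++O(1+|w|),
$$

with an explicit constant that depends only on the neuron parameters. As $K_\ell\ge2$, it follows that, for some such constant $R\ge2$,

$$
|x_u(t)|\le e^{-t}|x_c(0)|+\frac R2\Big(1+\int_0^te^{-(t-s)}|w(s)|\,ds\Big). \tag{9}
$$

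The gains in (8) and (9) have product at most $\eta R/2\le\frac12$. Taking suprema over initial segments of the solution bounds $x_u$ and $w$, and hence $z$. Successive spikes of neuron $\ell$ are then at least $\Delta_\ell/\sup|y|$ apart. Every state admits a flow or a jump, so the solution exists for all $t$. Taking limits superior in (8) and (9) gives the two estimates. ∎

Put $\gamma:=2\eta R$, and take $\eta$ so small that $2\gamma<\min(\frac12,\theta_2)$. Define

$$
F_1:=m_1\xi_1-[x_u]_+,\qquad F_2:=m_2\xi_2-[-x_u]_+ .
$$

During flows, $\dot F_1+\mu_1F_1=m_1([y]_+-[x_u]_+)$, and symmetrically for $F_2$. Thus

$$
|\dot F_\ell+\mu_\ell F_\ell|\le m_\ell|w|. \tag{10}
$$

A spike of neuron $\ell$ makes $F_\ell\le0$, and a spike of the other neuron does not increase $F_\ell$. Since $m_\ell/\mu_\ell\le1.1$, every solution satisfies $F_1,F_2\le2\gamma$ for all large $t$. If $\xi_1(0)=\xi_2(0)=0$, this holds from $t=0$ for as long as $|w|\le\gamma$. Whenever $F_1,F_2\le2\gamma$,

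$$
\begin{aligned}
&\text{neuron 1 can fire only if }x_u\ge1-2\gamma>\tfrac12,\\
&\text{neuron 2 can fire only if }x_u\le-\theta_2+2\gamma<0.
\end{aligned} \tag{11}
$$

**Lemma 4.** *Assume (4) and let $\eta$ be small. Every solution satisfies one of the following.*

*(i) $\Theta(\limsup|x_u|+\gamma)\le r_2+\varepsilon$.*

*(ii) For all large $t$, $x_u>0$ and neuron 2 is silent. Neuron 1 fires at infinitely many times $t_k$, and $\limsup_kx_u(t_k)\le2\gamma R$.*

*Proof.* Require $2\gamma<\theta_2-\alpha_2$, and consider times so large that $|w|\le\gamma$ and (11) hold. A spike of neuron 2 then leaves $x_u$ negative. Hence $\{x_u\le0\}$ is forward invariant, and neuron 1 is silent there.

If there are only finitely many spikes, boundedness forces $x_u=0$ eventually, and (i) holds for small $\eta$. Otherwise, $x_u$ eventually has a constant sign and only one neuron $\ell$ fires, at times $t_k$.

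Let $X_k:=|x_u(t_k^-)|$, so that $e^{t_{k+1}-t_k}(X_k-\alpha_\ell)=X_{k+1}$. We have $F_\ell(t_k)=-(X_k-\alpha_\ell)$ and $F_\ell(t_{k+1}^-)=\theta_\ell-X_{k+1}$. Integrating (10) gives

$$
X_{k+1}\le\theta_\ell+2\gamma+X_{k+1}\Big(\frac{X_k-\alpha_\ell}{X_{k+1}}\Big)^{m_\ell}.
$$

Therefore $X:=\limsup X_k=\limsup|x_u|\in[\alpha_\ell,R]$ satisfies

$$
X\le\theta_\ell+2\gamma+X(1-\alpha_\ell/X)^{m_\ell}.
$$

For $\ell=2$, the inequality $(1-s)^m\le1/(1+ms)$ on $[0,1]$ gives

$$
\frac1X\ge\frac1{\theta_2+2\gamma}-\frac1{K_2\theta_2}.
$$

By (4), this implies (i) for small $\eta$. For $\ell=1$ we get $X-1\le2\gamma+(X-1)(1-1/R)$. Thus $X-1\le2\gamma R$, which gives (ii). ∎

We next derive an exact formula for the residuals. Suppose that on $[0,t_k]$ only neuron 1 fires, at times $t_1<\dots<t_k$. Put $T_k:=t_k-t_{k-1}$ and $\chi_k:=x_u(t_k)$. Then

$$
\chi_{k-1}e^{T_k}=1+\chi_k. \tag{12}
$$

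Because $\alpha_1=m_1\Delta_1=1$ and $C_gB_s=g(0)=0$, the variable $E:=x_u+C_gz-m_1\xi_1$ does not jump at these spikes. By the choice of $C_s$,

$$
\dot E+\mu_1E=m_1(y-[y]_+)=-m_1[-y]_+ .
$$

Just after a spike, $\chi_k=E(t_k)-C_gz(t_k)$. Consequently,

$$
\chi_k=\sum_{1\le j<k}g(t_k-t_j)+\psi_k-D_k, \tag{13}
$$

where

$$
\psi_k:=e^{-\mu_1t_k}E(0)-C_ge^{A_st_k}z(0),\qquad D_k:=m_1\int_0^{t_k}e^{-\mu_1(t_k-s)}[-y(s)]_+\,ds\ge0 .
$$

### D. Persistent firing of neuron 1 forces an infinite computation

**Proposition 1.** *For small $\eta$, if some solution satisfies item (ii) of Lemma 4, then $f$ has an infinite orbit.*

*Proof.* Require $3\gamma R\le e^{-1}$ and $2\Gamma(3\gamma R)^{\lambda-1}<1$. Shift time so that only neuron 1 fires and $0<\chi_k\le3\gamma R$ for all $k$. By (12), $e^{-T_{k+1}}\le\chi_k$, and so $T_{k+1}\ge1$. Summing a geometric series gives, for $1\le i<k$,

$$
\sum_{j\le i}G(t_k-t_j)\le2\Gamma e^{-\lambda(t_k-t_i)}. \tag{14}
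$$

Also, $|\psi_k|\le\Psi e^{-0.3t_k}$ for a constant $\Psi$ that depends on the solution.

*Step 1: the intervals diverge.* By (6), (13) and (14), $e^{-T_{k+1}}\le2\Gamma e^{-\lambda T_k}+\psi_k$. Hence $s:=\limsup e^{-T_k}$ satisfies both $s\le2\Gamma s^\lambda$ and $s\le3\gamma R$. This forces $s=0$. Thus $T_k\to\infty$ and $\omega(T_k)\to1$.

*Step 2: the initial state is negligible.* Since $0\notin Z$, we have $P_Z(0)=1$. Choose $\delta_*>0$ such that $P_Z\ge\frac12$ within distance $\delta_*$ of $2\pi Q\mathbb Z$. Choose $j_0$ such that $\omega(T_{j+1})\ge\frac12$ and $e^{0.3t_j}\ge8\Psi$ for all $j\ge j_0$.

For all but finitely many $k$, there is $j\in[j_0,k)$ such that $t_k-t_j$ is within $\delta_*$ of $2\pi Q\mathbb Z$. Indeed, the exceptional times $t_k$ with $k\ge j_0$ are pairwise $\delta_*$-separated on the circle $\mathbb R/2\pi Q\mathbb Z$. For such a $j$,

$$
\omega(t_k-t_j)\,e^{-0.3(t_k-t_j)}P_Z(t_k-t_j)\ge2|\psi_k| .
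$$

Half of this term of (13) thus absorbs $\psi_k$. Writing $S_i:=t_k-t_{k-i}$, we obtain for all large $k$

$$
\begin{aligned}
e^{-T_{k+1}}&+\sum_{i=1}^{k-1}\omega(S_i)\Big(H(S_i)+e^{-S_i}P_{Z_1}(S_i)+\tfrac12e^{-0.3S_i}P_Z(S_i)\Big)\\
&\le\sum_{i=1}^{k-1}G(S_i)\le2\Gamma e^{-\lambda T_k}.
\end{aligned} \tag{15}
$$

Every term on the left is nonnegative.

*Step 3: the intervals approach the grid.* The first term of (15) gives $T_{k+1}\ge\lambda T_k-\ln(2\Gamma)\ge T_k$ for large $k$. Hence $0.3S_3\le0.9T_k$. Since $\lambda>1$, (15) shows that $P_{Z_1}(S_1)$, $P_Z(S_2)$ and $P_Z(S_3)$ tend to zero.

These functions are continuous and periodic. For large $k$ we can therefore write

$$
T_k=2\pi n_k+\delta_k,\qquad n_k\in W_{v_k},\qquad \delta_k\to0,
$$

and the sums $n_{k-1}+n_k$ and $n_{k-2}+n_{k-1}+n_k$ lie in $Z$. Their residues modulo $4$ place them in $Z_2$ and $Z_3$, respectively. Lemma 2(c) applies. Write $\nu_k:=\nu_{v_k}$, and let $\beta_k$ be the rate $\beta_{vv'}$ of the edge with $n_{k-1}+n_k\in W_{vv'}$.

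*Step 4: two inequalities.* We examine the middle sum in (15). By (5), the terms of $G(S_1)$ with $v\ne v_k$ are $O(e^{-\lambda T_k}\delta_k^{14})$. For large $k$ they are absorbed by

$$
\omega(S_1)e^{-S_1}P_{Z_1}(S_1)\ge\tfrac12e^{-T_k}\sin^{14}(\delta_k/2).
$$

By (14), the terms with $i\ge2$ sum to at most $2\Gamma e^{-\lambda S_2}=o(e^{-\beta_kS_2})$. Keeping $H(S_2)$ on the left of (15), we get

$$
e^{-T_{k+1}}+(1-o(1))\,e^{-2\pi\beta_k(n_{k-1}+n_k)}\le(2+o(1))\,e^{-2\pi\nu_kn_k}.
$$

Now $(\ln2)/(2\pi)<\frac18$, and $\nu_kn_k$ is an integer. Thus, for large $k$,

$$
n_{k+1}\ge\nu_kn_k,\qquad J_k:=\nu_kn_k-\beta_k(n_{k-1}+n_k)\le\tfrac18. \tag{16}
$$

*Step 5: the backward case is impossible.* In that case $\beta_k(1+\nu_k)=\nu_k\nu_{k-1}$. Since $\nu_k>\beta_k$ and $n_k\ge\nu_{k-1}n_{k-1}$,

$$
J_k\ge\beta_k(\nu_k-\nu_{k-1})\,n_{k-1}.
$$

The multipliers take finitely many values and $n_k\to\infty$, so (16) gives $\nu_k\le\nu_{k-1}$ for large $k$. By Lemma 2(a), the inequality is strict. This cannot continue forever in a finite set.

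*Step 6: the forward case is an orbit.* Here $\beta_k(1+\nu_{k-1})=\nu_{k-1}\nu_k$, and so

$$
J_k=\frac{\nu_k}{1+\nu_{k-1}}\,\big(n_k-\nu_{k-1}n_{k-1}\big).
$$

The first factor exceeds $0.49$, and the second is a nonnegative integer. By (16), the second factor is zero. Hence $n_k=f(n_{k-1})$ for all large $k$. ∎

### E. Every computation is followed by an open set of solutions

This part does not use (3) or (4).

**Proposition 2.** *There is $n_*$, depending on the plant and the neurons, with the following property. Let $n_0\in Z_1$, $n_0\ge n_*$, have orbit $(n_k)$, and put $\tau_k:=2\pi n_k$. Consider any solution with $\xi_1(0)=\xi_2(0)=0$ and*

$$
|x(0)-x^*|<e^{-2\tau_1},\qquad x^*:=\big(e^{-\tau_1},\,-(I+e^{A_s\tau_0})B_s\big).
$$

*If the orbit is infinite, neuron 2 never fires, neuron 1 fires at infinitely many times $t_k$, and $x_u(t_k^-)\to1$ and $y(t_k^-)\to1$. If the orbit is finite, neuron 2 fires.*

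*Proof.* The constants in $O(\cdot)$ do not depend on $n_0$, $k$ or the solution, and we take $n_*$ large. The stable part of $x^*$ is the state left by two spikes at $t_{-1}:=-\tau_0$ and $t_0:=0$. Put $T_0:=\tau_0$ and $\chi_0:=x_u(0)$. While neuron 2 is silent,

$$
w(t)=-\sum_{j\ge-1,\ t_j\le t}h(t-t_j)+O(e^{-2\tau_1-0.3t}), \tag{17}
$$

and (13) becomes

$$
\chi_k=\sum_{j=-1}^{k-1}g(t_k-t_j)+O\big(e^{-2\tau_1-0.3t_k}+e^{-10t_k}\big)-D_k. \tag{18}
$$

We prove the following by induction, for each $k\ge1$ for which $n_k$ is defined: on $[0,t_{k-1}]$ neuron 2 is silent and $x_u>0$, and

$$
|T_j-\tau_j|\le e^{-\tau_j/10}\ \ (0\le j<k),\qquad |\ln\chi_{k-1}+\tau_k|\le\tfrac12e^{-\tau_k/10}. \tag{19}
$$

This holds for $k=1$ by the choice of $x(0)$. Assume it for some $k$, and write $\tau:=\tau_k$.

*The next spike.* From time $0$ until the next spike, (17) gives $|w|\le\eta+O(e^{-0.3\tau_0})\le\gamma$. So (11) applies. As $x_u$ is positive and grows exponentially, a next spike must occur. It is a spike of neuron 1, at a time $t_k$ with $x_u(t_k^-)\ge\frac12$. In particular, $T_k\ge\tau-1$.

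On the last fifth of $[t_{k-1},t_k)$ we have $x_u\ge\frac12e^{-0.2T_k}$ and $w=O(e^{-0.24T_k})$, so $y>0$ there. At all earlier times, $[-y]_+\le|w|\le\gamma$. Since $\mu_1\ge10$, we get $D_k=O(e^{-2T_k})$. Then (18) gives $\chi_k=O(e^{-0.3\tau})$, and (12) and (19) give $|T_k-\tau|\le e^{-\tau/10}$.

*The next residual.* Let $S_i:=t_k-t_{k-i}$. All multipliers are below $1.01$, so any sum of the last four or more intervals is at least $3.94\tau-1$. The terms of (18) with $j\le k-4$ therefore sum to $O(e^{-1.18\tau})$. The error term in (18) has the same bound: use $t_k\ge3.94\tau-1$ if $k\ge4$, and $2\tau_1\ge1.18\tau$ if $k\le3$. Hence

$$
\chi_k=\sum_{i=1}^{\min(3,\,k+1)}g(S_i)+O(e^{-1.18\tau}). \tag{20}
$$

Each $S_i$ in (20) is within $\delta:=3e^{-0.098\tau}$ of $2\pi(n_k+\dots+n_{k-i+1})$, and $\omega(S_i)=1+O(e^{-\tau})$.

Suppose first that $n_k\in Z_1$, say $n_{k-1}\in W_v$ and $n_k\in W_{v'}$. By Lemma 2(b), the integer sums for $i=1,2,3$ lie in $W_{v'}$, $W_{vv'}$ and $Z_3$, respectively. The terms $e^{-S_i}P_{Z_1}(S_i)$ with $i=2,3$ are $O(e^{-1.9\tau})$. By (5), all other terms that (6) contributes to (20) are $O(\delta^{14})=O(e^{-1.37\tau})$, except

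$$
2\Phi_{W_{v'},\nu_{v'}}(S_1)\qquad\text{and}\qquad-\Phi_{W_{vv'},\beta_{vv'}}(S_2).
$$

These two have the same exponent, because $\beta_{vv'}(\tau_{k-1}+\tau_k)=\nu_{v'}\tau_k=\tau_{k+1}$. Using (5) and $\tau_{k+1}\le1.01\tau$, we obtain

$$
\chi_k=e^{-\tau_{k+1}}\big(2-1+O(\delta^2)\big)+O(e^{-1.18\tau})=e^{-\tau_{k+1}}\big(1+O(e^{-0.17\tau})\big).
$$

This proves the induction claim for $k+1$. If the orbit is infinite, then $x_u(t_k^-)=1+\chi_k\to1$, and $w(t_k^-)\to0$ by (17).

Suppose instead that $n_k\notin Z_1$. Then $P_{Z_1}(S_1)=1+O(\delta)$, and (20) gives

$$
\chi_k\le-\tfrac12e^{-\tau}+O\big(e^{-\lambda\tau}+e^{-1.18\tau}\big)<0 .
$$

Until the next spike, $|w|\le\gamma$ and $x_u$ decreases exponentially towards $-\infty$. A spike must occur, and by (11) it is a spike of neuron 2. ∎

### F. Proofs of the main results

**Proof of Theorem 1.** Take the plant (7) and undo the normalization, which multiplies $x$ and $y$ by $\Theta$. The plant is rational, minimal and computable from $\mathcal M$. Its transfer function is $b/(s-a)+(b/a)\hat h(s/a)$, where $\hat h$ is the Laplace transform of $h$. Item 1 holds once $\eta b/a\le\varepsilon$, and item 2 follows from Lemma 3.

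If $\mathcal M$ is mortal, Lemma 2(d) and Proposition 1 exclude item (ii) of Lemma 4. Item (i) of that lemma and $\limsup|w|\le\gamma$ then give item 3.

If $\mathcal M$ is not mortal, Lemma 2(d) gives an infinite orbit with $n_0\ge n_*$. By Proposition 2, $\limsup|y|\ge\Theta>r_1$ on an open ball of initial plant states. This is item 4.

Finally, multiply $B_s$ by a small positive rational number and divide $C_g$ by the same number. This only rescales $z$. By Lemma 3 and the equation for $\zeta$, a computable choice gives $\limsup|z|\le\gamma$ for every normalized solution. Since $|x_u|\le|x|\le|x_u|+|z|$, items 3 and 4 also hold for $|x|$. ∎

**Proof of Corollary 1.** For item 1, choose $\varepsilon<\bar U-r_2$. Then $U\le\bar U$ if and only if $\mathcal M$ is mortal, and Lemma 1 applies. For item 2, choose $\varepsilon$ with $\kappa(r_2+\varepsilon)<r_1$. A number in $[U,\kappa U]$ is then below $r_1$ if and only if $\mathcal M$ is mortal. ∎

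**Proof of Theorem 2.** Apply Part B, without condition (4), to a fixed machine whose halting problem is undecidable. All solutions are bounded by Lemma 3, and $n_*$ is now a fixed integer.

Given a configuration whose state is not halting, compute $n_0\ge n_*$ by Lemma 2(d). The center and radius of the ball in Proposition 2 are computable, so we can compute a rational point in it. Let $x_0$ be $\Theta$ times this point. By Proposition 2, neuron 2 fires along every solution from $(x_0,0,0)$ if the machine halts, and along none otherwise. ∎

## References

[1] E. Petri, K. J. A. Scheres, E. Steur and W. P. M. H. Heemels, "Analysis of a simple neuromorphic controller for linear systems: A hybrid systems perspective," arXiv:2409.06353, 2024.

[2] T. Pavlidis and E. I. Jury, "Analysis of a new class of pulse-frequency modulated feedback systems," *IEEE Transactions on Automatic Control*, vol. 10, 1965.

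[3] S. P. DeWeerth, L. Nielsen, C. A. Mead and K. J. Åström, "A simple neuron servo," *IEEE Transactions on Neural Networks*, vol. 2, 1991.

[4] R. Sepulchre, "Spiking control systems," *Proceedings of the IEEE*, vol. 110, 2022.

[5] E. Petri, K. J. A. Scheres, E. Steur and W. P. M. H. Heemels, "Emulation-based neuromorphic control for the stabilization of LTI systems," arXiv:2511.11875, 2025.

[6] L. Eilers, J. Stapmanns, C. Dias and J.-P. Pfister, "On the stability of event-based control with neuronal dynamics," arXiv:2511.18015, 2025.

[7] C. Fernandez Lorden, E. Petri, W. P. M. H. Heemels and A. Franci, "Proportional neuro-impulsive control of SISO LTI systems," arXiv:2611.13043, 2026.

[8] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," *Theoretical Computer Science*, vol. 255, 2001.

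[9] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *Journal of Computer and System Sciences*, vol. 62, 2001.

[10] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[11] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[12] W. Maass, "Lower bounds for the computational power of networks of spiking neurons," *Neural Computation*, vol. 8, 1996.

[13] J. H. Conway, "Unpredictable iterations," *Proceedings of the Number Theory Conference*, Boulder, 1972.

[14] S. A. Kurtz and J. Simon, "The undecidability of the generalized Collatz problem," *Theory and Applications of Models of Computation*, 2007.

[15] P. Koiran and C. Moore, "Closed-form analytic maps in one and two dimensions can simulate universal Turing machines," *Theoretical Computer Science*, vol. 210, 1999.

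[16] D. S. Graça, M. L. Campagnolo and J. Buescu, "Computability with polynomial differential equations," *Advances in Applied Mathematics*, vol. 40, 2008.

[17] L. P. Shilnikov, "A case of the existence of a denumerable set of periodic motions," *Soviet Mathematics Doklady*, vol. 6, 1965.

[18] R. Goebel, R. G. Sanfelice and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
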